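\documentclass{siamart250211}
\newsiamremark{example}{Example}
\usepackage{mathtools,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Superlinear Convergence under Uniform Convexity of Even Order \(q\ge 4\) Requires the Full \(q\)th Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor methods of order \(p>q-1\) converge superlinearly on smooth functions that are uniformly convex of order \(q\), with constants that do not depend on the dimension.
In one variable, fewer derivatives suffice.
We prove that for every even \(q\ge4\) they do not suffice for a dimension-free guarantee, even if the objective is a polynomial and the method is randomized.
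A method that sees all derivatives up to order \(q-1\), and tensor--vector products with all higher ones, needs \(\Omega(\log(1/\e))\) calls in the worst case to reach accuracy \(\e\).
The hard instances are polynomials of degree \(q\) whose convexity and smoothness constants depend only on \(q\).
Their dimension is \(O(\log(1/\e))\) for deterministic methods, and finite but not explicitly bounded for randomized ones.
We also classify all orders \(p\ge2\).
On smooth functions with a fixed and sufficiently large ratio of smoothness to convexity, the dimension-free complexity is polynomial in \(1/\e\) for \(p\le q-3\), \(\Theta(\log(1/\e))\) for \(p\in\{q-2,q-1\}\), and \(\Theta(\log\log(1/\e))\) for \(p\ge q\).
\end{abstract}

\section{Introduction}

A tensor method minimizes a function \(f\colon\R^n\to\R\) with the help of its derivatives up to some order \(p>2\).
The standard example is AR\(p\), whose steps minimize a regularized Taylor polynomial of degree \(p\) \cite{birgin,cgt}.
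Since the \(p\)th derivative has of the order of \(n^p\) entries, it matters which benefits of these methods can be had without it.

One of the largest benefits appears near degenerate minimizers.
Suppose that \(f\) is uniformly convex of order \(q\), that is,
\begin{equation}\label{eq:uc}
(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu\norm{x-y}^q
\end{equation}
for some \(\mu>0\), and that \(\nabla^pf\) is Lipschitz continuous.
Doikov and Nesterov \cite{dn} proved that a regularized Taylor step satisfies
\begin{equation}\label{eq:rate}
\norm{\nabla f(x_{k+1})}\le C\norm{\nabla f(x_k)}^{p/(q-1)},
\end{equation}
where \(C\) does not depend on \(n\).
Welzel, Liu, Hauser and Cartis \cite{wlhc} extended this to the successful iterations of AR\(p\) under local uniform convexity, and showed that the exponent is sharp for that algorithm.
For \(p>q-1\), accuracy \(\e\) is therefore reached in \(O(\log\log(1/\e))\) iterations, on problems where Newton's method can need \(\Omega(\log(1/\e))\).

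The condition \(p>q-1\) plays two roles here.
It says how smooth the function is, and it says how many derivatives the method sees.
Many objectives are infinitely smooth, and for them only the second role is a restriction.
There are good reasons to doubt that it is a necessary one.
In one variable, Schr\"oder's modification of Newton's method converges quadratically at a minimizer of any known finite order \cite{schroeder}.
For convex functions, third-order methods can be implemented with second-order information \cite{superfast}.
Missing derivatives can be estimated by secant updates \cite{wh} or finite differences \cite{dg}, or probed in random directions.

In this paper we show that none of these devices can give a superlinear guarantee that is independent of the dimension.
For every even \(q\ge4\) we prove the following.
\begin{enumerate}
\item Methods of order \(q-1\) converge \emph{no faster than linearly} in the worst case on \emph{polynomials} of degree \(q\) whose constants depend only on \(q\). This holds however close to the minimizer they start, and even if they may also request tensor--vector products with \(\nabla^qf\). For deterministic methods, dimension \(3K+4\) suffices to resist \(K\) calls (\cref{thm:det}).
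\item The same is true for \emph{randomized} methods in sufficiently high dimension (\cref{thm:main}).
\item On smooth uniformly convex functions with a fixed, sufficiently large ratio of smoothness to convexity, \emph{every order \(p\ge2\)} falls into one of three regimes (\cref{thm:phases}):
\[
\begin{array}{c|c|c}
p\le q-3 & p\in\{q-2,\,q-1\} & p\ge q\\ \hline
\e^{-\Theta(1)} & \Theta(\log(1/\e)) & \Theta(\log\log(1/\e)).
\end{array}
\]
\end{enumerate}

The case \(q=4\) shows what this means in practice.
AR4 needs \(O(\log\log(1/\e))\) iterations.
But an implementation that uses the fourth derivative only through products with vectors needs \(\Omega(\log(1/\e))\) evaluations and products on some high-dimensional quartics.
It does so even with exact Hessians, exact third derivatives and unlimited linear algebra.
Up to a constant factor, a second-order method is just as good.

There is a substantial literature on lower bounds for tensor methods.
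Building on the resisting oracles of Nemirovsky and Yudin \cite{ny}, Arjevani, Shamir and Shiff \cite{ass} and Kornowski and Shamir \cite{ks} treat convex and strongly convex functions.
Bai and Bullins \cite{bb} treat uniformly convex functions with a \(\nu\)-H\"older \(p\)th derivative when \(q\ne p+\nu\).
The closest result to ours is due to Bai \cite{bai}.
For \(q=p+\nu\) and H\"older constant \(H\), it gives the tight bound \(\Omega((H/\mu)^{2/(3q-2)}\log(1/\e))\) for deterministic methods.
That theorem places no bound on the higher derivatives, so it does not say whether a smoother objective or a random step would help.
Randomized lower bounds are usually obtained from functions that are locally constant in the undiscovered directions \cite{ah,cdhs,gkns}, which is impossible for polynomials.

Our proof has two new ingredients.
The first is a convex polynomial that reveals one new direction at each of arbitrarily many scales, while its uniform convexity constant stays fixed.
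The second is a way of hiding such a polynomial from random queries.
It uses Gaussian noise to cover a low-dimensional signal, an idea we take from the work of Simchowitz, El Alaoui and Recht \cite{ser} on eigenvectors.
A related difficulty is addressed in \cite{zhang}, for randomized first-order methods on nonconvex functions of higher smoothness.

\Cref{sec:model} introduces the oracle model and explains why the classical construction fails.
\Cref{sec:lower} proves the linear lower bound, first for deterministic and then for randomized methods.
\Cref{sec:sharp} shows that it is sharp and treats the remaining orders.
We discuss the scope of the results in \cref{sec:discussion}.

\section{The oracle model}\label{sec:model}

Throughout, \(q\ge4\) is even and \(B(x,r)\) is a closed Euclidean ball.
A \emph{form} is a homogeneous polynomial, and we identify it with its symmetric tensor \(\Phi\).
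We write \(\norm{\Phi}\) for the multilinear operator norm and \(\norm{\Phi}_F\) for the Frobenius norm.
The \emph{contraction} \(\Phi[v]\) is the tensor obtained by inserting \(v\) into one argument.

\begin{definition}\label{def:class}
The class \(\F_q(\mu,M)\) consists of all \(f\in C^\infty(\R^n)\), with \(n\) arbitrary, such that \cref{eq:uc} holds on \(\R^n\), the minimizer \(x_*\) lies in \(B(0,1)\), and \(\norm{\nabla^jf}\le M\) on \(B(0,3)\) for all \(j\ge1\).
\end{definition}

We use two elementary facts.
First, integrating \cref{eq:uc} gives
\begin{equation}\label{eq:growth}
f(x)-f(x_*)\ge\frac{\mu}{q}\norm{x-x_*}^q .
\end{equation}
Second, let \(f\) be a polynomial of degree \(d\) with \(\abs{f(x)}\le C(1+\norm x)^d\).
Then all its derivatives on \(B(0,3)\) are bounded in terms of \(C\) and \(d\) alone.
This follows by restricting \(f\) to lines and polarizing.

\begin{definition}\label{def:method}
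A method of order \(p\) chooses vectors \(x_k,v_k\in\R^n\) at step \(k=0,1,\dots\) and receives
\[
\nabla^jf(x_k)\quad(0\le j\le p)\qquad\text{and}\qquad\nabla^jf(x_k)[v_k]\quad(j>p).
\]
Its choices are arbitrary measurable functions of \(n\), the earlier answers and a random seed.
It is deterministic if it does not use the seed.
Its output after \(K\) calls is \(x_K\).
\end{definition}

Answers are exact, and neither the size of the queries nor the computation between them is restricted.
The products with \(v_k\) only strengthen the lower bounds; our upper bounds do not use them.

The hard functions have the following structure, a variant of the zero-chains of \cite{cdhs}.

\begin{definition}\label{def:chain}
A flag of length \(J\) is an orthogonal decomposition \(\R^n=E_1\oplus\dots\oplus E_J\) with unit vectors \(u_k\in E_k\).
Put \(V_k=E_k\oplus\dots\oplus E_J\) and \(V_{J+1}=\{0\}\).
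For \(x\in\R^n\) let \(a_k=u_k^Tx\), and let \(N_k\) be the squared norm of the projection of \(x\) onto \(V_k\).

A chain of degree \(d\) and length \(J\) is a list of polynomials \(R_0,\dots,R_{J-1}\) such that \(R_k(a,b,c^2)\) is a form of degree \(d\) in \((a,b,c)\) for \(k\ge1\).
On any flag of length \(J\) it defines the polynomial
\begin{equation}\label{eq:chain}
F(x)=R_0(a_1,N_1)+\sum_{k=1}^{J-1}R_k(a_k,a_{k+1},N_{k+1}).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:resist}
Take a chain of degree \(d\) and length \(J=K+2\), a deterministic method of order \(p<d\), and \(n\ge3K+4\).
There is a flag in \(\R^n\) for which the method, applied to \cref{eq:chain}, satisfies \(u_{k+2}^Tx_k=0\) for \(0\le k\le K\).
\end{lemma}

\begin{proof}
Start with \(V_1=\R^n\) and any unit vector \(u_1\).
When the method chooses \(x_k\) and \(v_k\), let \(V_{k+2}\) consist of the vectors in \(V_{k+1}\) that are orthogonal to \(u_{k+1}\), \(x_k\) and \(v_k\).
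Pick a unit vector \(u_{k+2}\in V_{k+2}\), which is possible because each step removes at most three dimensions.
The terms \(R_0,\dots,R_{k+1}\) are now determined, and we answer according to their sum.

Every later term is a form of degree \(d\) in the projection of \(x\) onto \(V_{k+2}\).
Its contractions with \(x_k\) and \(v_k\) vanish.
Since \(p<d\), it contributes nothing to the answer at step \(k\).
\end{proof}

\subsection{Why the classical chain is not enough}

By \cref{lem:resist}, a linear lower bound follows from a chain whose minimizer has geometrically decaying coordinates.
The difficulty is to keep \(\mu\) and \(M\) independent of \(J\).

\begin{example}\label{ex:classical}
For even \(d\) and a constant \(a_0\in(0,1]\), consider
\begin{equation}\label{eq:classical}
F(x)=\norm x^q+\sum_{k=1}^J(a_k-a_{k-1})^d ,
\end{equation}
a function of the type used in \cite{ass,ks}.
Take \(d=q\) and \(a_0=1\).
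Then \(F(u_1/4)<1/2\), so the minimizer has \(a_1\ge1-2^{-1/q}\).
The term \(\norm x^q\) therefore makes \(F\) strongly convex near the minimizer, with constants independent of \(J\).
Newton's method converges quadratically in a ball of fixed radius.

Deleting \(\norm x^q\) does not help.
At \(h=\sum_ku_k\) the remaining form of degree \(q\) equals \(1\), while \(\norm h^q=J^{q/2}\).
Hence \(\mu\to0\) as \(J\to\infty\).
\end{example}

An isotropic term is needed for uniform convexity, but it destroys the degeneracy unless it is centred at the minimizer.
If it is centred there, its derivatives give the minimizer away.
We resolve this conflict by moving the centre a little each time a new direction is revealed.

\section{A linear lower bound for uniformly convex polynomials}\label{sec:lower}

\subsection{A chain that is degenerate at every scale}

Fix a flag and parameters \(0<\eta\le1\) and \(0<\theta\le1/16\).
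Define
\[
\bar x=\sum_{k=1}^J\theta^ku_k,\qquad D=\sum_{k=1}^{J-1}u_{k+1}u_k^T,\qquad z=(I-\theta D)(x-\bar x).
\]
Let \(z_k\) be the projection of \(z\) onto \(E_k\).
With \(a_0=1\), it equals the projection of \(x\) onto \(E_k\) minus \(\theta a_{k-1}u_k\).
Let \(y_k\) be the projection of \(x\) onto \(V_{k+1}\).
Our hard function is
\begin{equation}\label{eq:hard}
F(x)=\sum_{k=1}^J\Bigl(\psi(z_k,y_k)+\eta\,a_k^{q-2}\norm{z_k}^2\Bigr),
\end{equation}
where
\[
\psi(\alpha,\beta)=(\norm\alpha^2+\norm\beta^2)^{q/2}-\norm\beta^q .
\]
If \(y_k\) were a projection of \(z\) instead of \(x\), the terms \(\psi\) would telescope to \(\norm z^q\).
Using \(x\) is what turns \(F\) into a chain.
Indeed, put
\[
W_k=\norm{z_k}^2+N_{k+1}=N_k-2\theta a_{k-1}a_k+\theta^2a_{k-1}^2 .
\]
Then \cref{eq:hard} has the form \cref{eq:chain} with \(d=q\), \(R_0=W_1^{q/2}+\eta a_1^{q-2}W_1\) and
\begin{equation}\label{eq:links}
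R_k=W_{k+1}^{q/2}-N_{k+1}^{q/2}+\eta\bigl(a_{k+1}^{q-2}W_{k+1}-a_k^{q-2}N_{k+1}\bigr)\qquad(k\ge1).
\end{equation}
The terms \(\psi\) are not convex.
The next lemma shows that the whole sum is, with a constant that does not deteriorate along the chain.

\begin{lemma}\label{lem:convex}
There exist \(\eta,\theta,c,C>0\), depending only on \(q\), such that for every flag and every \(x\),
\begin{subequations}
\begin{gather}
0\le F(x)\le C\norm{x-\bar x}^2(1+\norm x)^{q-2},\label{eq:upper}\\
\nabla^2F(x)\succeq c\norm{x-\bar x}^{q-2}I.\label{eq:hessian}
\end{gather}
\end{subequations}
In particular, \(\bar x\) minimizes \(F\), and \cref{eq:uc} holds with a constant depending only on \(q\).
\end{lemma}

\begin{proof}
In this proof \(c\) and \(C\) denote positive constants that depend on \(q\) but not on \(\eta\), \(\theta\) or the flag.
We can write \(\psi(\alpha,\beta)=\norm\alpha^2\chi(\alpha,\beta)\).
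Here \(\chi\) is a form of degree \(q-2\), and it is a polynomial in \(\norm\alpha^2\) and \(\norm\beta^2\) with nonnegative coefficients.
Since \(\sum_k\norm{z_k}^2=\norm z^2\), this gives \cref{eq:upper}.

For \cref{eq:hessian} we may assume by continuity that \(s=\norm{x-\bar x}>0\).
Fix a unit vector \(h\), and let dots denote derivatives along \(x+th\) at \(t=0\).
Since \(\norm D\le1\),
\[
s/2\le\norm z\le2s,\qquad1/2\le\norm{\dot z}\le2,\qquad\abs{a_k-\theta^k}\le s .
\]
Let \(w_k=\sum_{j>k}z_j\).
Projecting the identity \(x-z=\bar x+\theta D(x-\bar x)\) onto \(V_{k+1}\) gives
\begin{equation}\label{eq:tails}
\norm{y_k-w_k}\le2\theta^{k+1}+\theta s,\qquad\norm{\dot y_k-\dot w_k}\le\theta .
\end{equation}
Let \(\ell\) be the largest \(k\in\{1,\dots,J\}\) with \(s\le\theta^{k+1/2}\), or \(\ell=0\) if there is none.
Write \(\psi_k=\psi(z_k,y_k)\).
We estimate three groups of terms.

\emph{The terms \(\psi_k\) with \(k>\ell\).}
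Here \cref{eq:tails} gives \(\norm{y_k-w_k}\le3\sqrt\theta\,s\).
The vectors \(z_k,y_k,w_k\) have norm at most \(Cs\), and their derivatives have norm at most \(2\).
Replacing \((y_k,\dot y_k)\) by \((w_k,\dot w_k)\) therefore changes \(\chi\), \(\dot\chi\) and \(\ddot\chi\) by at most \(C\sqrt\theta\) times \(s^{q-2}\), \(s^{q-3}\) and \(s^{q-4}\), respectively.
Hence it changes
\[
\ddot\psi_k=2\norm{\dot z_k}^2\chi+4z_k^T\dot z_k\,\dot\chi+\norm{z_k}^2\ddot\chi
\]
by at most \(C\sqrt\theta\,s^{q-4}(s^2\norm{\dot z_k}^2+\norm{z_k}^2)\).
These errors sum to at most \(C\sqrt\theta\,s^{q-2}\).
Since \(\sum_{k>\ell}\psi(z_k,w_k)=\norm{w_\ell}^q\), we obtain
\begin{equation}\label{eq:fine}
\sum_{k>\ell}\ddot\psi_k\ge q\norm{w_\ell}^{q-2}\norm{\dot w_\ell}^2-C\sqrt\theta\,s^{q-2}.
\end{equation}

\emph{The terms \(\psi_k\) with \(k\le\ell\).}
View \(\psi\) as a polynomial in \(A=\norm\alpha^2\) and \(B=\norm\beta^2\), and put \(\rho^2=A+B\).
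All its partial derivatives are nonnegative.
Moreover, \(2\psi_B\ge qA\rho^{q-4}\) and \(\psi_{AB}\le C\rho^{q-4}\).
Along any line, therefore,
\begin{align*}
\ddot\psi&\ge q\norm\alpha^2\rho^{q-4}\norm{\dot\beta}^2-C\rho^{q-3}\norm\alpha\norm{\dot\alpha}\norm{\dot\beta}\\
&\ge\norm\alpha^2\rho^{q-4}\norm{\dot\beta}^2-C\rho^{q-2}\norm{\dot\alpha}^2 .
\end{align*}
Let \(\rho_k\) be the value of \(\rho\) at \((z_k,y_k)\).
For \(k\le\ell\) we have \(\rho_k\le3\theta^{k+1/2}\) and \(\norm{\dot y_k}\ge\norm{\dot y_\ell}\).
For \(k<\ell\) we also have
\[
\rho_k\ge\abs{a_{k+1}}\ge(\theta^{-1/2}-1)s\ge\norm z,
\]
and clearly \(\rho_\ell\ge\norm{z_\ell}\).
Thus \(\sum_{k\le\ell}\norm{z_k}^2\rho_k^{q-4}\ge c\norm{z-w_\ell}^{q-2}\).
By \cref{eq:tails}, \(\norm{\dot y_\ell}^2\ge\frac12\norm{\dot w_\ell}^2-\theta^2\).
It follows that
\begin{equation}\label{eq:coarse}
\sum_{k\le\ell}\ddot\psi_k\ge c\norm{z-w_\ell}^{q-2}\norm{\dot w_\ell}^2-C\theta^2s^{q-2}-C\sum_{k\le\ell}\theta^{(k+1/2)(q-2)}\norm{\dot z_k}^2 .
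\end{equation}
This also holds for \(\ell=0\), where \(w_0=z\).

\emph{The terms with \(\eta\).}
Let \(S=\sum_ka_k^{q-2}\norm{z_k}^2\).
As \(q\) is even,
\[
\ddot S\ge\sum_k\Bigl(2a_k^{q-2}\norm{\dot z_k}^2-4(q-2)\abs{a_k}^{q-3}\norm{z_k}\abs{\dot a_k}\norm{\dot z_k}\Bigr).
\]
The weights \(\omega_k=(\theta^k+s)^{q-2}\) decrease in \(k\).
We have \(\dot a_k=u_k^T\dot z_k+\theta\dot a_{k-1}\) and \(\dot a_0=0\).
The triangle inequality in the weighted Euclidean norm then gives \(\sum_k\omega_k\dot a_k^2\le4\sum_k\omega_k\norm{\dot z_k}^2\).
Consequently
\[
\sum_k\omega_k\abs{\dot a_k}\norm{\dot z_k}\le2\sum_k\omega_k\norm{\dot z_k}^2,\qquad\text{and also}\qquad\sum_k\abs{\dot a_k}\norm{\dot z_k}\le2 .
\]
Next, \(a_k^{q-2}\ge c\,\omega_k-Cs^{q-2}\).
By Young's inequality, \(\abs{a_k}^{q-3}\norm{z_k}\le\delta\omega_k+C_\delta s^{q-2}\) for any \(\delta>0\).
Choosing \(\delta\) small in terms of \(q\) yields
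\begin{equation}\label{eq:stiff}
\ddot S\ge c\sum_k\theta^{k(q-2)}\norm{\dot z_k}^2-Cs^{q-2}.
\end{equation}

Now add \cref{eq:fine}, \cref{eq:coarse} and \(\eta\) times \cref{eq:stiff}:
\begin{align*}
\ddot F\ge{}&\bigl(c\eta\,\theta^{-(q-2)/2}-C\bigr)\sum_{k\le\ell}\theta^{(k+1/2)(q-2)}\norm{\dot z_k}^2\\
&+cs^{q-2}\norm{\dot w_\ell}^2-C(\eta+\sqrt\theta)s^{q-2}.
\end{align*}
Suppose that the first bracket is at least one.
Since \(\theta^{k+1/2}\ge s\) for \(k\le\ell\), the two positive terms then sum to at least \(\min\{1,c\}s^{q-2}\norm{\dot z}^2\).
Choose first \(\eta\) and then \(\theta\) so small that the bracket is at least one and \(C(\eta+\sqrt\theta)\le\min\{1,c\}/8\).
This proves \cref{eq:hessian}.

Finally, for any \(x\ne y\) there is a \(t_0\in\R\) such that \(\norm{y+t(x-y)-\bar x}\ge\abs{t-t_0}\norm{x-y}\) for all \(t\).
Integrating \cref{eq:hessian} over the segment gives \cref{eq:uc}.
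\end{proof}

From now on \(\eta\) and \(\theta\) are the constants of \cref{lem:convex}.

\begin{theorem}\label{thm:det}
Let \(q\ge4\) be even.
There exist \(\mu,M>0\), depending only on \(q\), with the following property.
For every deterministic method of order \(p\le q-1\), every \(K\ge0\), \(r\in(0,1]\) and \(n\ge3K+4\), there is a polynomial \(f\in\F_q(\mu,M)\) of degree \(q\) on \(\R^n\) with \(\norm{x_*}\le r\) and
\[
\norm{x_k-x_*}\ge\theta^{k+2}r\qquad(0\le k\le K).
\]
\end{theorem}

\begin{proof}
Take \(f(x)=r^qF(x/r)\) with \(F\) from \cref{eq:hard}.
This scaling preserves \cref{eq:uc}, and \(0\le f(x)\le C(r+\norm x)^q\) by \cref{eq:upper}.
So \(f\) lies in a class that depends only on \(q\), and \(x_*=r\bar x\).
A method applied to \(f\) defines a method applied to \(F\) with iterates \(x_k/r\).
Choose the flag by \cref{lem:resist}.
Then \(u_{k+2}^Tx_k=0\), whereas \(u_{k+2}^Tx_*=\theta^{k+2}r\).
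\end{proof}

The dimension is optimal up to a constant factor, because \(n\) calls with \(x_k=0\) and the coordinate vectors as \(v_k\) determine a polynomial completely.
In infinite dimensions, a single polynomial resists for ever.

\begin{corollary}\label{cor:hilbert}
Let \(q\ge4\) be even.
For every deterministic method of order \(p\le q-1\) on the Hilbert space \(\ell^2\), there is a continuous polynomial of degree \(q\) on which \(\norm{x_k-x_*}\ge\theta^{k+2}\) for all \(k\).
It satisfies the conditions of \cref{def:class} with constants depending only on \(q\).
\end{corollary}

\begin{proof}
Continue the construction of \cref{lem:resist} indefinitely.
Let \(F_J\) be \cref{eq:hard} for the flag \(E_1,\dots,E_{J-1},V_J\).
The proof of \cref{lem:convex} applies to \(F_J\) unchanged.
By \cref{eq:links},
\[
\abs{F_{J+1}(x)-F_J(x)}=\abs{R_J}\le C(a_J^2+a_{J+1}^2)\norm x^{q-2},
\]
which is summable in \(J\).
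So the \(F_J\) converge pointwise to a polynomial \(f\).
As their degree is fixed, all directional derivatives converge too.
Hence \(f\) inherits their bounds and their answers to the method.
By \cref{eq:upper}, \(f\) is nonnegative and vanishes at \(x_*=\sum_{k\ge1}\theta^ku_k\).
The claim follows from \(u_{k+2}^Tx_k=0\).
\end{proof}

\subsection{Hiding the chain from randomized methods}

A random query is not exactly orthogonal to the later spaces of the flag.
Its component in them may be tiny, but exact answers for a polynomial can reveal those spaces all the same.
We therefore embed each part of the chain in a much larger space and cover it with a small random form.

A \emph{Gaussian form of level \(\sigma\)} on \(\R^n\) is a centred Gaussian vector \(G\) in the space of symmetric tensors of order \(d\), whose covariance is \(\sigma^2/n\) times the identity for the Frobenius inner product.
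A standard net argument gives
\begin{equation}\label{eq:gauss}
\E\norm G^2\le C_d\,\sigma^2
\end{equation}
with \(C_d\) independent of \(n\); see \cite{ts}.
For a subspace \(S\) with orthogonal projector \(P\), let \(\Pi=\mathrm{Id}-(I-P)^{\otimes d}\).
This is an orthogonal projector on symmetric tensors.
Knowing \(\Pi\Phi\) is equivalent to knowing \(\Phi[v]\) for all \(v\in S\), and \((\Pi\Phi)[v]=\Phi[v]\) for those \(v\).

The noise is too weak to make the answers independent of the hidden part.
The next lemma proves a weaker statement that suffices: after some random queries, the next adaptive query still looks random from inside the hidden space.

\begin{lemma}\label{lem:onestep}
Fix \(d\ge4\), \(0\le i<m\), \(\sigma>0\), and a form \(H(a,b,y)\) of degree \(d\) on \(\R\times\R\times\R^m\).
Assume that the monomials of \(H\) that are divisible by \(a^{d-2}\) and involve \(y\) sum to a multiple of \(a^{d-2}\norm y^2\).

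In \(\R^n\), draw independently a uniform unit vector \(u\), a uniform subspace \(S\) of dimension \(i\), and a Gaussian form \(G\) of level \(\sigma\).
Given these, let \(w\) and the \(m\) columns of \(A\) be independent with law \(N(0,(I-uu^T)/n)\).
Put
\[
\Gamma=(u,w,A),\qquad\Phi(x)=G(x)+H(\Gamma^Tx).
\]
Let \(e\) be a unit vector orthogonal to \(u\) and \(S\) that is a measurable function of \((u,S,\Pi\Phi)\).
As \(n\to\infty\), the law of
\[
(S_1,S_2)=\bigl(A^TS,\ A^T(S+\R e)\bigr)
\]
converges in total variation to the uniform law on nested subspaces of \(\R^m\) of dimensions \(i\) and \(i+1\).
The convergence is uniform in the rule that selects \(e\).
\end{lemma}

\begin{proof}
Fix an arbitrary rule for each \(n\).
We write \(O_P\) and \(o_P\) for bounds in probability as \(n\to\infty\).
Number the columns of \(\Gamma\) as \(c_0=u\), \(c_1=w\), \(c_2,\dots,c_{m+1}\).
The hidden tensor is
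\[
h(\Gamma)=\sum_{j_1,\dots,j_d}H_{j_1\dots j_d}\,c_{j_1}\otimes\dots\otimes c_{j_d}.
\]
Let \(\Prob_1\) be the law of \((u,S,\Gamma,Y)\) with \(Y=\Pi\Phi\), and let \(\Prob_0\) be its law with \(Y=\Pi G\).
Under both laws \(e\) is computed from \((u,S,Y)\) by the same rule.
The density of \(\Prob_1\) with respect to \(\Prob_0\) is \(L=\exp\lambda(\Gamma)\), where
\[
\lambda(\Gamma)=\frac n{\sigma^2}\Bigl(\ip{Y}{\Pi h(\Gamma)}_F-\frac12\norm{\Pi h(\Gamma)}_F^2\Bigr).
\]

\emph{Step 1: \(L\) is uniformly integrable.}
We have \(\norm{c_j}=O_P(1)\) and \(\E\norm{Pc_j}^2\le i/n\).
Expanding \(\Pi\) writes \(\Pi h(\Gamma)\) as a sum of a bounded number of rank-one tensors, each with at least one factor \(Pc_j\).
Hence \(\nu=n\norm{\Pi h(\Gamma)}_F^2/\sigma^2=O_P(1)\) under both laws.
Given \((u,S,\Gamma)\), the variable \(\lambda(\Gamma)\) has law \(N(-\nu/2,\nu)\) under \(\Prob_0\) and \(N(\nu/2,\nu)\) under \(\Prob_1\).
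So it is \(O_P(1)\) under both.
Since \(\E_0[L;L>t]=\Prob_1(L>t)\), the densities are uniformly integrable under \(\Prob_0\).

\emph{Step 2: the dependence of \(L\) on \(A^Te\).}
We now work under \(\Prob_0\).
Put \(\xi=\sqrt n\,A^Te\), \(\bar A=(I-ee^T)A\) and \(\bar\Gamma=(u,w,\bar A)\).
Then \(\xi\) is standard Gaussian and independent of \(\omega=(u,S,Y,w,\bar A)\).
Index its entries by \(2,\dots,m+1\) and set \(\xi_0=\xi_1=0\).
The columns of \(\bar\Gamma\) are then \(c_j-n^{-1/2}\xi_je\).

Since \(Pe=0\), every rank-one term of \(\Delta=\Pi h(\Gamma)-\Pi h(\bar\Gamma)\) has at least one factor \(Pc_j\) and at least one other factor \(n^{-1/2}\xi_je\).
Thus \(\norm\Delta_F=O_P(n^{-1})\), and the quadratic terms of \(\lambda(\Gamma)\) and \(\lambda(\bar\Gamma)\) differ by \(O_P(n^{-1/2})\).
By \cref{eq:gauss}, the terms of \(\Delta\) with three or more small factors contribute \(O_P(n^{-1/2})\) to \(n\ip Y\Delta_F=n\ip G\Delta_F\).
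Therefore, up to \(o_P(1)\), the difference \(\lambda(\Gamma)-\lambda(\bar\Gamma)\) equals
\begin{equation}\label{eq:expansion}
\frac{d(d-1)}{\sigma^2}\sum_{j_1,\dots,j_d}H_{j_1\dots j_d}\,\xi_{j_2}\,G[\sqrt n\,Pc_{j_1},e,c_{j_3},\dots,c_{j_d}].
\end{equation}

We claim that a term is \(o_P(1)\) unless \(j_3=\dots=j_d=0\).
Expand \(\sqrt n\,Pc_{j_1}\) in an orthonormal basis of \(S\); the coefficients are \(O_P(1)\).
So it suffices to consider \(X=G[v,e,c_{j_3},\dots,c_{j_d}]\) for a basis vector \(v\).
Condition on \((u,S,G)\), which fixes \(e\).
The Gaussian columns have covariance at most \(I/n\).
By the Gaussian Poincar\'e inequality, the conditional variance of \(X\) is at most \(C\norm G^2/n\).

The conditional mean of \(X\) is \(\ip G{v\otimes e\otimes Z}_F\), where \(Z=\E[c_{j_3}\otimes\dots\otimes c_{j_d}\mid u]\).
Let \(b_1,\dots,b_n\) be the standard basis.
Whatever \(e\) is, the squared mean is at most \(\sum_l\ip G{v\otimes b_l\otimes Z}_F^2\).
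The expectation of this sum over \(G\) is at most \(\sigma^2\norm Z_F^2\).
If the \(c_j'\) are a conditionally independent copy of the columns, then
\[
\norm Z_F^2=\E\Bigl[\prod_{l=3}^dc_{j_l}^Tc_{j_l}'\Bigm|u\Bigr]=O(n^{-1/2}).
\]
Indeed, a factor with \(j_l\ne0\) has second moment at most \(1/n\), and all factors have bounded moments.
This proves the claim.

By the assumption on \(H\), there is a constant \(\gamma\) such that for \(j_2\ge2\) the entry \(H_{j_1j_20\dots0}\) equals \(\gamma\) if \(j_1=j_2\), and vanishes otherwise.
So \cref{eq:expansion} gives
\begin{equation}\label{eq:tilt}
\lambda(\Gamma)=\lambda(\bar\Gamma)+\beta^T\xi+o_P(1),
\end{equation}
where
\[
\beta=\frac{d(d-1)\gamma}{\sigma^2}\sqrt n\,A^TP\,Y[\,\cdot\,,e,u,\dots,u].
\]
Both \(\beta\) and \(S_1\) are functions of \(\omega\), because \(PA=P\bar A\).
We have \(\beta=O_P(1)\), and hence \(\lambda(\bar\Gamma)=O_P(1)\).
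The essential point is that \(\beta\in S_1\).

\emph{Step 3: conclusion.}
For \(t>0\) let \(\Omega_t\) be the event \(\abs{\lambda(\bar\Gamma)}+\norm\beta\le t\), which depends only on \(\omega\).
Put \(L_t=\mathbf1_{\Omega_t}\exp(\lambda(\bar\Gamma)+\beta^T\xi)\).
For fixed \(t\), the second moment of \(L_t\) is bounded in \(n\).
Step 1 and \cref{eq:tilt} thus give \(\E_0\abs{\mathbf1_{\Omega_t}L-L_t}\to0\).
Moreover, \(\limsup_n\Prob_0(\Omega_t^c)\to0\) as \(t\to\infty\).
Using Step 1 again,
\begin{equation}\label{eq:l1}
\lim_{t\to\infty}\limsup_{n\to\infty}\E_0\abs{L-L_t}=0 .
\end{equation}

Under the finite measure \(L_t\,d\Prob_0\), the conditional law of \(\xi\) given \(\omega\) is \(N(\beta,I)\).
As \(\beta\in S_1\), the space \(S_2=S_1+\R\xi\) is then a uniform extension of \(S_1\) by one dimension.
Under \(\Prob_1\), the space \(S_1\) is exactly uniform of dimension \(i\), because the law of \(A\) is invariant under rotations of \(\R^m\).
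The total variation distance in the statement is therefore at most \(2\E_0\abs{L-L_t}\) for every \(t\).
It tends to zero by \cref{eq:l1}.
\end{proof}

Applying this lemma once for every query gives a randomized counterpart of \cref{lem:resist} for arbitrary chains.

\begin{theorem}\label{thm:hide}
Take a chain of even degree \(d\ge4\) and length \(J=4K+3\), a randomized method of order \(p<d\), and \(\tau\in(0,1)\).
There exist a dimension \(n\), a flag in \(\R^n\), and a convex form \(Q\) of degree \(d\) with \(\norm Q\le\tau\), such that the method applied to \(F+Q\) satisfies
\[
\abs{u_J^Tx_K}\le\tau\norm{x_K}
\]
with probability at least \(1-\tau\).
\end{theorem}

\begin{proof}
Put \(T=2K+1\), so that \(J=2T+1\).
Let \(\delta>0\) be small in terms of \(\tau\), \(T\) and \(d\).
By \cref{eq:gauss} we can fix \(\sigma>0\) such that, in every dimension, a Gaussian form of level \(\sigma\) has norm at most \(\delta/2\) with probability at least \(1-\delta/2\).

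\emph{The random instance.}
For \(i=T,T-1,\dots,0\) we choose a dimension \(n_i\), a random unit vector \(u^{(i)}\in\R^{n_i}\), and a random form \(\Phi_i\) on \(\R^{n_i}\).
Start with \(n_T>T/\delta^3\), a uniform \(u^{(T)}\), and \(\Phi_T=0\).
Given stage \(i+1\), put
\[
H_i(a,b,y)=R_{2i+1}\bigl(a,b,b^2+\norm y^2\bigr)+R_{2i+2}\bigl(b,y^Tu^{(i+1)},\norm y^2\bigr)+\Phi_{i+1}(y).
\]
Only the first term contains \(a\), so \(H_i\) satisfies the assumption of \cref{lem:onestep}.
Draw \(\Gamma_i=(u^{(i)},w_i,A_i)\) and \(G_i\) as in that lemma, independently of the stages already drawn.
Set \(\Phi_i=G_i+H_i\circ\Gamma_i^T\).

Let \(U_i=(u^{(i)},\tilde w_i,\tilde A_i)\) be the Gram--Schmidt orthonormalization of \(\Gamma_i\).
As \(n_i\to\infty\) we have \(\norm{\Gamma_i-U_i}\to0\) in probability, while the law of \(H_i\) stays fixed.
So for large \(n_i\), with probability at least \(1-\delta\),
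\begin{equation}\label{eq:good}
\norm{\Gamma_i-U_i}\le\delta\qquad\text{and}\qquad\norm{\Phi_i-H_i\circ U_i^T}\le\delta .
\end{equation}

\emph{A sequence of games.}
Let \(\pi_i=A_{T-1}^T\cdots A_i^T\), with \(\pi_T=I\).
In game \(i\), a player sees \(u^{(i)}\), an independent uniform subspace \(S\subset\R^{n_i}\) of dimension \(i\), and all contractions of \(\Phi_i\) with vectors of \(S\).
The player then chooses \(T-i\) vectors adaptively and sees the contraction of \(\Phi_i\) with each.
The player wins if the span of \(S\) and the chosen vectors contains an \(x\) with
\[
\abs{\ip{u^{(T)}}{\pi_ix}}>\delta\norm{\pi_ix}.
\]
Let \(p_i\) be the supremum of the winning probabilities.
It is the same for deterministic and randomized players, as one sees by fixing the seed.
Markov's inequality gives \(p_T\le T/(\delta^2n_T)\le\delta\).
We claim that for large \(n_i\),
\begin{equation}\label{eq:games}
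p_i\le p_{i+1}+\delta .
\end{equation}

Take a deterministic player for game \(i\).
Its first vector lies in \(\R u^{(i)}+S+\R e\) for a unit vector \(e\) as in \cref{lem:onestep}.
Let \(S_1\subset S_2\) be the subspaces defined there.
Write \(\mathcal O=(S,\Gamma_i,G_i)\), and write \(\mathcal D\) for the data of stages \(i+1,\dots,T\).
These are independent.
A contraction \(\Phi_i[v]\) can be computed from \(\mathcal O\), \(u^{(i+1)}\) and \(\Phi_{i+1}[A_i^Tv]\).
Consider the list
\[
\mathcal L=\Bigl(u^{(i+1)},\ S_1,\ (\Phi_{i+1}[v])_{v\in S_1},\ S_2,\ (\Phi_{i+1}[v])_{v\in S_2}\Bigr).
\]
Each entry is a function of the earlier entries and of just one of \(\mathcal O\) and \(\mathcal D\).
By induction over the entries, \(\mathcal O\) and \(\mathcal D\) are conditionally independent given \(\mathcal L\).

We build a player for game \(i+1\).
It calls its given subspace \(S_2\), picks a uniform hyperplane \(S_1\) in it, and forms \(\mathcal L\).
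It then samples \(\mathcal O\) from a fixed version of the conditional law given \(\mathcal L\), and runs the original player.
The initial information and the answer to the first vector can be computed from \(\mathcal O\) and \(\mathcal L\), because \(A_i^Tu^{(i)}=0\).
(If the sample is inconsistent with \(\mathcal L\), the new player gives up.)
Each of the remaining \(T-i-1\) vectors \(v\) is answered by choosing \(A_i^Tv\).
Since \(\pi_i=\pi_{i+1}A_i^T\), the new player wins whenever the simulated one does.

If \((\mathcal D,S_1,S_2)\) had the law it has in game \(i\), conditional independence would make this simulation exact.
Apply \cref{lem:onestep} for each fixed \(\mathcal D\), and then dominated convergence.
It follows that this law converges in total variation to the law in game \(i+1\), along any sequence of players with \(n_i\to\infty\).
This proves \cref{eq:games}.
We choose each \(n_i\) large enough for both \cref{eq:good} and \cref{eq:games}.
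Then \(p_0\le(T+1)\delta\).

\emph{Conclusion.}
Run the given method on
\[
f(x)=R_0\bigl(x^Tu^{(0)},\norm x^2\bigr)+\Phi_0(x)+dT\delta\norm x^d .
\]
Since \(p<d\), the answer at step \(k\) is determined by \(u^{(0)}\), \(\Phi_0[x_k]\) and \(\Phi_0[v_k]\).
So the \(T\) vectors \(x_0,v_0,\dots,x_{K-1},v_{K-1},x_K\) are the choices of a player in game \(0\).
The inequalities \cref{eq:good} hold for all \(i\) with probability at least \(1-T\delta\).
By averaging, there is a realization satisfying them on which this player wins with probability at most \((T+1)\delta/(1-T\delta)\le\tau\).
Fix this realization.

Identify each \(\R^{n_{i+1}}\) with a subspace of \(\R^{n_i}\) through \(\tilde A_i\).
We obtain a flag in \(\R^{n_0}\) with
\[
V_{2i+1}=\R^{n_i},\quad u_{2i+1}=u^{(i)},\quad V_{2i+2}=\R\tilde w_i\oplus\R^{n_{i+1}},\quad u_{2i+2}=\tilde w_i .
\]
By \cref{eq:good} and induction, \(\Phi_0=\sum_{k\ge1}R_k+Q_0\) on this flag, where \(\norm{Q_0}\le T\delta\).
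Hence \(f=F+Q\) with \(Q=Q_0+dT\delta\norm x^d\).
This form has norm at most \((d+1)T\delta\le\tau\).
It is convex, since
\[
\nabla^2Q(x)\succeq\bigl(d^2-d(d-1)\bigr)T\delta\norm x^{d-2}I .
\]
Finally, \(\pi_0\) differs from the orthogonal projection onto \(V_J\) by at most \((1+\delta)^T-1\) in norm.
If the player does not win, then
\[
\abs{u_J^Tx_K}\le\bigl(\delta(1+\delta)^T+(1+\delta)^T-1\bigr)\norm{x_K}\le\tau\norm{x_K}.
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
Let \(F\) satisfy \cref{eq:uc}, and let its minimizer \(\bar x\) satisfy \(\norm{\bar x}\le1\) and \(\abs{u_J^T\bar x}\ge\alpha>0\).
Let \(Q\) be a convex form of even degree \(d\ge4\) with \(\norm Q\le\tau\), and let \(x_*\) minimize \(F+Q\).
If \(\tau\) is small enough in terms of \(\alpha\), \(\mu\) and \(q\), then \(\norm{x_*-\bar x}\le\alpha/4\), and every \(x\) with \(\abs{u_J^Tx}\le\tau\norm x\) satisfies \(\norm{x-x_*}\ge\alpha/2\).
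\end{lemma}

\begin{proof}
The form \(Q\) is nonnegative, so \(F(x_*)-F(\bar x)\le Q(\bar x)\le\tau\).
By \cref{eq:growth}, \(\norm{x_*-\bar x}\le\alpha/4\) for small \(\tau\).
If \(\norm{x-x_*}<\alpha/2\), then \(\norm x\le2\) and \(\abs{u_J^Tx}\ge\alpha/4\).
This is impossible for \(\tau<\alpha/8\).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \(q\ge4\) be even.
There exist \(\mu,M>0\) and \(\theta\in(0,1)\), depending only on \(q\), with the following property.
For every randomized method of order \(p\le q-1\), every \(K\ge0\) and all \(r,\delta\in(0,1]\), there are a dimension \(n\) and a polynomial \(f\in\F_q(\mu,M)\) of degree \(q\) on \(\R^n\) with \(\norm{x_*}\le r\), such that
\[
\norm{x_K-x_*}\ge\tfrac12\theta^{4K+3}r
\]
with probability at least \(1-\delta\).
\end{theorem}

\begin{proof}
As in \cref{thm:det}, rescaling reduces the claim to \(r=1\).
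Apply \cref{thm:hide} to the chain \cref{eq:links} with a small \(\tau<\delta\), and let \(f=F+Q\).
By \cref{lem:convex} and the convexity of \(Q\), the function \(f\) satisfies \cref{eq:uc} and \(0\le f(x)\le C(1+\norm x)^q\), with constants depending only on \(q\).
Now use \cref{lem:transfer} with \(\alpha=\theta^J\) and \(J=4K+3\).
It gives the claimed bound.
It also gives \(\norm{x_*}\le1\), because \(\norm{\bar x}\le2\theta\).
\end{proof}

\section{Sharpness of the lower bound}\label{sec:sharp}

\sub section{Linear convergence with order \texorpdfstring{\(q-2\)}{q-2}}

A linear rate is known for methods of order \(q-1\) \cite[Section 5.3]{cgt}.
It can be achieved with one derivative fewer, because convexity controls the odd Taylor terms through the even ones.
For \(q=4\) this idea is due to Nesterov \cite{superfast,quartic}.
We include a short proof for general \(q\).

\begin{lemma}\label{lem:linear}
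Let \(f\in\F_q(\mu,M)\) and \(x\in B(0,1)\).
Let \(x^+=x+h\) minimize \(\nabla f(x)^Th+\varphi(h)\) subject to \(x+h\in B(0,1)\), where
\[
\varphi(h)=\sum_{j=2,4,\dots,q-2}\frac2{j!}\nabla^jf(x)[h]^j+\frac{2M}{q!}\norm h^q .
\]
Then, with a constant \(c>0\) depending only on \(q\),
\[
f(x^+)-f(x_*)\le\Bigl(1-\frac c{1+M/\mu}\Bigr)\bigl(f(x)-f(x_*)\bigr).
\]
\end{lemma}

\begin{proof}
For every feasible \(h\), the points \(x\pm h\) lie in \(B(0,3)\).
Convexity and Taylor's theorem give
\[
f(x+h)-f(x)-\nabla f(x)^Th\le f(x+h)+f(x-h)-2f(x)\le\varphi(h).
\]
Let \(\Delta=f(x)-f(x_*)\) and \(v=x_*-x\).
Then \(\nabla f(x)^Tv\le-\Delta\), and \(\norm v^q\le q\Delta/\mu\) by \cref{eq:growth}.
On \([0,1]\) the function \(t\mapsto f(x+tv)-f(x)\) is bounded by \(\Delta\) in absolute value.
Its Taylor polynomial of degree \(q-1\) is therefore bounded there by \((1+M/\mu)\Delta\).

By the equivalence of norms on univariate polynomials of this degree, the coefficients are at most a constant times this bound.
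Hence \(\varphi(tv)\le\Lambda t^2\Delta\) for \(t\in[0,1]\), where \(\Lambda=C(1+M/\mu)\ge1\) and \(C\) depends only on \(q\).
The feasible step \(h=v/(2\Lambda)\) shows that \(f(x^+)\le f(x)-\Delta/(4\Lambda)\).
\end{proof}

\subsection{The complexity for every order}

Let \(\mathcal K_p(\e)\) be the least \(K\) for which some randomized method of order \(p\) achieves \(f(x_K)-f(x_*)\le\e\), with probability at least \(2/3\), on every \(f\in\F_q(\mu,M)\).
The method may depend on \(q\), \(\mu\), \(M\) and \(\e\).

\begin{theorem}\label{thm:phases}
Let \(q\ge4\) be even, let \(p\ge2\), and let \(d\) be the smallest even integer larger than \(p\).
Assume that \(M/\mu\) is large enough in terms of \(p\) and \(q\).
There exist \(c,C>0\), depending only on \(p\), \(q\), \(\mu\) and \(M\), such that for all sufficiently small \(\e\),
\begin{align*}
c\,\e^{-\frac{2(q-d)}{q(3d-2)}}&\le\mathcal K_p(\e)\le C\e^{-1}&&\text{if }p\le q-3,\\
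c\log(1/\e)&\le\mathcal K_p(\e)\le C\log(1/\e)&&\text{if }p\in\{q-2,q-1\},\\
c\log\log(1/\e)&\le\mathcal K_p(\e)\le C\log\log(1/\e)&&\text{if }p\ge q.
\end{align*}
The upper bounds are attained by deterministic methods that use no products with higher derivatives.
The lower bounds hold for polynomials of degree \(\max\{q,d\}\).
\end{theorem}

\begin{proof}
The three cases correspond to \(d<q\), \(d=q\) and \(d>q\).

The first upper bound is the usual rate of the projected gradient method on \(B(0,1)\).
The second follows from \cref{lem:linear}.
For the third, suppose that \(\norm{x-x_*}\le r\le1\).
Minimize the Taylor polynomial of degree \(q\) at \(x\) over \(B(x,r)\).
The result \(x^+\) satisfies \(f(x^+)-f(x_*)\le2Mr^{q+1}/(q+1)!\).
By \cref{eq:growth},
\[
\norm{x^+-x_*}\le(M/\mu)^{1/q}r^{1+1/q}.
\]
A number of steps of \cref{lem:linear} that does not depend on \(\e\) makes \(r\) small enough for this recursion to converge superlinearly.

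For the lower bounds it suffices to find instances whose constants depend only on \(p\) and \(q\).
A fixed multiple of such an instance lies in \(\F_q(\mu,M)\) when \(M/\mu\) is large.
The case \(d=q\) follows from \cref{thm:main} and \cref{eq:growth}.

For \(d\ne q\), apply \cref{thm:hide} to the classical chain \cref{eq:classical}, with \(J=4K+3\) and a small \(\tau\).
The function \(f=F+Q\) inherits uniform convexity from \(\norm x^q\).
It satisfies \(0\le f(x)\le C(1+\norm x)^{\max\{q,d\}}\), and \(\norm{x_*}^q\le f(0)\le1\).

\emph{The case \(d<q\).}
Choose \(a_0\) so that \(a_0^{q-d}=2^{-d-2}J^{1-d-q/2}\), and put
\[
\Delta=2^{-d}a_0^dJ^{1-d}=c\,J^{-\frac{q(3d-2)}{2(q-d)}}\le1 .
\]
At \(x=a_0\sum_ku_k\) we have \(F(x)=\norm x^q=\Delta/4\).
So \(f(x_*)\le\Delta/2\) for small \(\tau\).
Now suppose that \(\abs{u_J^Tx_K}\le\tau\norm{x_K}\) and \(\tau\le a_0/2\).
If \(\norm{x_K}\ge1\), then \(f(x_K)\ge1\ge\Delta\).
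Otherwise \(\abs{u_J^Tx_K}\le a_0/2\), and Jensen's inequality gives \(f(x_K)\ge J(a_0/(2J))^d=\Delta\).
In both cases the error is at least \(\Delta/2\), which gives the first lower bound.

\emph{The case \(d>q\).}
Choose \(a_0=1\), and evaluate the coordinates \(a_k\) at the minimizer \(\bar x\) of \(F\), which has norm at most one.
Put \(b_k=a_{k-1}-a_k\) and \(b_{J+1}=0\).
Stationarity along \(u_k\) reads
\[
b_k^{d-1}=b_{k+1}^{d-1}+\tfrac qd\norm{\bar x}^{q-2}a_k .
\]
So \(\abs{b_k}\le\abs{b_{k+1}}+\abs{a_k}^{1/(d-1)}\).
The numbers \(s_k=\max\{\abs{a_k},\abs{b_{k+1}}\}\) are at most \(2\), and therefore satisfy \(s_{k-1}\le5s_k^{1/(d-1)}\).
Since \(s_0\ge1\), it follows that
\[
\abs{a_J}=s_J\ge\exp\bigl(-C(d-1)^J\bigr).
\]
By \cref{lem:transfer} and \cref{eq:growth}, the error after \(K\) calls is at least \(\exp(-C'(d-1)^{4K+3})\) with probability at least \(1-\tau\).
This gives the third lower bound.
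\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

We close by comparing our results with those of Welzel et al.~\cite{wlhc} and of Bai and Bullins \cite{bai,bb}, and by stating their limits.

The sharpness results of \cite{wlhc} concern one algorithm, AR\(p\), above the threshold \(p>q-1\).
\Cref{thm:main} concerns the threshold itself and all algorithms.
It shows that, for even \(q\ge4\), the improvement from \(\log(1/\e)\) to \(\log\log(1/\e)\) comes from the information in the \(q\)th derivative.
It also constrains subproblem solvers.
If a solver accesses \(\nabla^qf\) only through contractions, then the whole algorithm is a method of order \(q-1\) in the sense of \cref{def:method}.
In the worst case, what it saves in outer iterations must be spent on tensor--vector products.

The exponent in the first regime of \cref{thm:phases} is that of \cite{bb} for a Lipschitz derivative of order \(d-1\).
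Doubly logarithmic lower bounds go back to \cite{ass,ks}.
In these two regimes our contribution is that the bounds hold for randomized methods on polynomials.
In the middle regime, the bound of \cite{bai} has the optimal dependence on the condition number, and ours does not address that dependence.
In return, ours allows randomization and keeps every derivative bounded.
This makes it possible to compare different orders on one and the same class.
We do not know whether the product \((M/\mu)^{2/(3q-2)}\log(1/\e)\) is also a lower bound for polynomials.

The lower bounds concern guarantees that are uniform over a class.
In finite dimensions, the Hessian of \cref{eq:hard} at its minimizer is nonsingular, with eigenvalues of size \(\theta^{k(q-2)}\) for \(k=1,\dots,J\).
Newton's method does eventually become fast on such a function, but only after passing through all these scales.
We therefore do not exclude superlinear convergence in the limit on each fixed function of finitely many variables.
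\Cref{cor:hilbert} excludes it for deterministic methods in Hilbert space.
For randomized methods our proof gives no explicit bound on the dimension.
How much randomization can help when \(n\) is polynomial in \(\log(1/\e)\) is left open here.

\end{document}
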